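# Two-Pass Randomized Tensor Completion Needs Oversampling of Half the Rank in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor with missing entries can be completed by alternately restoring the known entries and applying a randomized tensor SVD (t-SVD). We study this iteration with a fresh Gaussian sketch at each step and no smoothing filter. We assume that every Fourier slice of the target has rank exactly $R$ and that the mask satisfies the usual local injectivity condition. With three or more passes, the iteration converges locally for every oversampling parameter $P\ge0$. With two passes, it converges locally if $P\ge R/2+1$. For every $R\ge3$ and $P<R/2$, we construct a perfectly conditioned, maximally incoherent tensor and a deterministic mask on which the two-pass iteration, started from the zero-filled data, fails with probability one. On the same input, three passes succeed with high probability. Only the value $P=\lceil R/2\rceil$ is left undecided.

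## 1. Introduction

Color images and videos are naturally stored as third-order tensors. The t-SVD [1] gives such arrays a notion of rank, the tubal rank, together with an optimal truncation. Completion methods repeat this truncation many times, so it usually dominates their cost.

Randomized subspace iteration [2] reduces that cost. It was carried over to the t-SVD in [3] and to an arbitrary number of passes in [4]. Ahmadi-Asl, Phan and Cichocki [5] combined the two extensions and ran the result inside a completion loop, using two passes per step. The error of a single call is well understood [2, 3, 6, 7]. Inside a loop, however, the sketching error is fed back into the next input, and [5] does not analyze whether the loop converges.

For the exact truncated SVD, Vu, Chunikhina and Raich [8] determined the local convergence rate. The closest work on inexact truncation gives sufficient conditions. Becker, Cevher and Kyrillidis [9] assume a restricted isometry property and need oversampling of order $R/p$, where $p$ is the sampling ratio. They observe that this is pessimistic and leave a direct analysis open. Budzinskiy [10] proves local convergence for general quasi-optimal projections. With the mean sketching error inserted, his condition also calls for oversampling of order $R/p$. The preprint [11] treats soft thresholding, a different iteration, and includes an example in which omitting power iterations is harmful. We know of no earlier necessary condition on the oversampling for the loop in [5].

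This paper proves the following results, for targets whose Fourier slices all have rank $R$.

- Under local injectivity, two passes converge locally if $P\ge R/2+1$, however small the sampling ratio. Three passes need no oversampling.
- For $R\ge3$ and every $P<R/2$, two passes almost surely fail on an explicit instance. This concerns the full nonlinear iteration from its standard starting point.
- For $R\ge3$ and a rational ratio $p$, among masks that are nearly isometric on the tangent space, the worst-case threshold is $R(1-p)/(2-p)$ up to an additive constant.

Section 2 fixes the notation, and Section 3 describes the iteration. Section 4 contains the construction and the main theorems. Section 5 applies them to the choice of parameters, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

Underlined letters denote real $I_1\times I_2\times I_3$ tensors. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\circ$ for the entrywise product. A best rank-$R$ approximation of $C$ is denoted by $[C]_R$, with ties broken by any measurable rule. The orthogonal projector onto a subspace $Y$, or onto the range of a matrix $Y$, is $\Pi_Y$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

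**Definition 1 (Fourier slices).** The Fourier slices $\widehat X^{(i)}$ of $\underline X$ are the frontal slices of $\mathrm{fft}(\underline X,[\,],3)$. They satisfy $\|\underline X\|^2=I_3^{-1}\sum_i\|\widehat X^{(i)}\|^2$. The t-product $*$ and the truncation $[\cdot]_R$ act separately on each Fourier slice. The tubal rank is the largest rank of a Fourier slice.

**Definition 2 (Regular instance).** An instance is a pair $(\underline M,\Omega)$ in which every Fourier slice of $\underline M$ has rank $R$. Its tangent space is $\mathcal T=\{\underline A*\underline M+\underline M*\underline B\}$, where $\underline A,\underline B$ range over tensors of conforming sizes. Let $\mathcal P_{\mathcal T}$ be the orthogonal projector onto $\mathcal T$. The operator
$$\mathcal K=\mathcal P_{\mathcal T}\mathcal P_\Omega|_{\mathcal T}$$
has eigenvalues in $[0,1]$. The instance is *regular* if they are all positive.

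Regularity means that $\mathcal P_\Omega$ is injective on $\mathcal T$. For matrices, this is the hypothesis under which the exact iteration converges in [8].

## 3. Randomized t-SVD and the completion iteration

Let $\ell=R+P\le\min(I_1,I_2)$. Algorithm 6 of [5] draws an $I_2\times\ell\times I_3$ tensor with independent standard normal entries. Up to scale, each of its Fourier slices $G$ is a standard real or complex Gaussian matrix. With $v\ge2$ passes, the corresponding slice $C$ of the input is mapped to
$$
\mathcal L_v(C)=\begin{cases}[\Pi_YC]_R,\quad Y=(CC^*)^{(v-2)/2}CG,&v\text{ even},\\ [C\Pi_Y]_R,\quad Y=(C^*C)^{(v-1)/2}G,&v\text{ odd}.\end{cases}
$$
Using independent sketches and a step size $\eta>0$, we consider
$$
\underline C_n=\underline X_n-\eta\,\mathcal P_\Omega(\underline X_n-\underline M),\qquad \underline X_{n+1}=\mathcal L_v(\underline C_n).\tag{1}
$$
The choice $\eta=1$, $\underline X_0=0$ is the procedure of [5, Section 5] without its smoothing filter.

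**Definition 3 (Local convergence).** The iteration converges locally if, for every $\delta>0$, all starting points of tubal rank at most $R$ sufficiently close to $\underline M$ give $\underline X_n\to\underline M$ with probability at least $1-\delta$.

We use some standard Wishart facts [2, 12]. Let $G_1,G_2$ be independent standard Gaussian matrices with $\ell$ columns, where $G_1$ has $R$ rows, and put $W=G_2G_1^\dagger$. Each diagonal entry of $(G_1G_1^*)^{-1}$ has law $1/\chi^2_{P+1}$ in the real case and $2/\chi^2_{2P+2}$ in the complex case. Conditioning on $G_1$ gives, for fixed $F$ and a finite constant $K_{R,P}$,
$$
\mathbb E\|FW\|^2\le\frac{R}{P-1}\|F\|^2\quad(P\ge2),\qquad \mathbb E\|FW\|^{1/2}\le K_{R,P}\|F\|^{1/2}\quad(P\ge0).\tag{2}
$$
In the real case, for a unit row vector $f$, the vector $fW$ has the law of $z/\chi_{P+1}$, where $z\sim N(0,I_R)$ is independent of $\chi_{P+1}$.

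The next bound is a variant of the structural estimates in [2, 6].

**Proposition 1.** Let $C=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*$ be an SVD split after $R$ terms, with $\tau=\sigma_{R+1}/\sigma_R<1$. Put $W=(V_2^*G)(V_1^*G)^\dagger$ and $\Delta=\mathcal L_v(C)-[C]_R$. Then, almost surely,
$$(1-\tau)\|\Delta\|^2\le\tau^{2(v-2)}\|\Sigma_2W\|^2 .$$

*Proof.* See the Appendix.

The exponent $2(2v-1)$ printed in Theorems 2 and 4 of [5] is derived there from $(C^*C)^vG$, which corresponds to $2v+1$ passes. Here $v$ always counts passes. Near $\underline M$, Proposition 1 makes the sketching error second order for $v\ge3$, but only first order for $v=2$.

## 4. An oversampling threshold for two passes

Define
$$\mu_\kappa(\lambda)=(1-\eta\lambda)^2+\kappa\,\eta^2\lambda(1-\lambda).$$

**Theorem 2 (Local convergence).** Let either $v\ge3$, $P\ge0$ and $\kappa=0$, or $v=2$, $P\ge2$ and $\kappa=R/(P-1)$. Suppose that $\mu_\kappa(\lambda)\le\gamma_0<\gamma<1$ for every eigenvalue $\lambda$ of $\mathcal K$. Let $\sigma$ be the smallest nonzero singular value among the Fourier slices of $\underline M$.

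For each $\delta\in(0,1)$ there is $r>0$, depending only on $R,P,I_3,\eta,\gamma_0,\gamma,\delta$, with the following property. If $\underline X_0$ has tubal rank at most $R$ and $\|\underline X_0-\underline M\|\le r\sigma$, then with probability at least $1-\delta$,
$$\|\underline X_n-\underline M\|^2\le\delta^{-4}\gamma^n\|\underline X_0-\underline M\|^2\quad\text{for all }n.$$

*Proof.* See the Appendix.

A converse faces two obstacles. First, an error can grow in mean square and still tend to zero almost surely. Second, the $P$ extra sketch columns adapt to the error and can remove the sketching noise entirely when the error sits on a few rows. The following instance is designed to overcome both.

**Definition 4 (The hard instance).** Let $p\in(0,1)$ be rational, and let $q$ be three times its denominator. On $\mathbb Z_q=\{0,\dots,q-1\}$, put $h(u)=\mathbf 1\{u<pq\}-p$. Fix integers $d\ge P+3$ and $N\ge1$, and write $[N]=\{1,\dots,N\}$.

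- Rows are indexed by $(g,x,a)\in[N]\times\mathbb Z_q^d\times[R]$. We call $g$ the *group* of the row.
- Columns are indexed by $(y,b)\in([d]\times\mathbb Z_q)^N\times[R]$.
- The corresponding entry of the matrix $S$ is $h(x_j+u)$, where $y_g=(j,u)$.

With $n_1=Nq^d$ and $n_2=(dq)^N$, set
$$U=n_1^{-1/2}\mathbf 1\otimes I_R,\qquad V=n_2^{-1/2}\mathbf 1\otimes I_R,\qquad M=UV^T.$$
The tensor $\underline M$ has first frontal slice $M$, and its other frontal slices are zero. In every frontal slice, the indicator of $\Omega$ is the $0$–$1$ matrix $p+S$.

Every Fourier slice of $\underline M$ equals $M$, which has $R$ unit singular values and constant leverage scores. Exactly a fraction $p$ of each row and each column is observed.

**Theorem 3 (Lower bound).** Let $R\ge3$, $P\ge0$ and $I_3\ge1$. Let $p\in(0,1)$ be rational, $0<\eta<1/p$ and $0<\varepsilon<p$. Put
$$
\Lambda=\mathbb E\log\left((1-\eta p)^2+\eta^2p(1-p)\frac{R-2}{\chi^2_{P+1}}\right).
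$$
For all sufficiently large $d$ and $N$, the instance of Definition 4 has the following properties, for each starting point $\underline X_0=c\underline M$ with $0\le c<1$.

(a) All eigenvalues of $\mathcal K$ lie in $[p-\varepsilon,p+\varepsilon]$.

(b) For $v=2$, almost surely, either $\underline X_n\not\to\underline M$ or
$$\liminf_{n\to\infty}\frac1n\log\|\underline X_n-\underline M\|^2\ge\Lambda-\varepsilon.$$
In particular, $\mathbb P(\underline X_n\to\underline M)=0$ if $\Lambda>\varepsilon$.

(c) For each $v\ge3$, with probability at least $1-\varepsilon$, we have $\underline X_n\to\underline M$ and
$$\limsup_{n\to\infty}\frac1n\log\|\underline X_n-\underline M\|^2\le2\log(1-\eta p)+\varepsilon.$$

*Proof.* See the Appendix.

In each group, we follow the part of the iterate orthogonal to the additive functions of $x$. The observed data contribute nothing to this part, so it evolves multiplicatively. Different groups draw their sketching noise from orthogonal subspaces, and $P$ extra columns cannot cover many of them. The exponent $\Lambda$ then arises much as it does for products of rotation-invariant random matrices in Cohen and Newman [13].

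**Theorem 4 (The threshold).** Let $\eta=1$.

1. If $v\ge3$, the iteration converges locally on every regular instance, for every $P\ge0$.
2. If $v=2$ and $P\ge R/2+1$, it converges locally on every regular instance.
3. If $v=2$, $R\ge3$ and $P<R/2$, then for every $I_3$ there is a regular instance on which it almost surely fails to converge to $\underline M$. This holds from $\underline X_0=0$ and from starting points arbitrarily close to $\underline M$.

*Proof.* For $\kappa\le2$ and $0<\lambda\le1$,
$$1-\mu_\kappa(\lambda)=\lambda\big(2-\lambda-\kappa(1-\lambda)\big)\ge\lambda^2>0 .$$
So Theorem 2 gives the first two statements. For the third, write
$$\Lambda=2\log(1-p)+\mathbb E\log\Big(1+\frac p{1-p}\cdot\frac{R-2}{\chi^2_{P+1}}\Big).$$
By monotone convergence, $\Lambda/p\to-2+(R-2)/(P-1)$ as $p\to0$, where the limit is $+\infty$ for $P\le1$. This is positive when $P<R/2$. Apply Theorem 3 with a small rational $p$ and $\varepsilon<\min(p,\Lambda)$. ∎

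## 5. An application to the choice of parameters

Let $R\ge3$ and $v=2$. Put $\kappa_-=(R-2)/(P+1)$ and, for $P\ge2$, $\kappa_+=R/(P-1)$. Since $t\mapsto\log(a+b/t)$ is convex for $a,b>0$,
$$\Lambda\ge\log\mu_{\kappa_-}(p).\tag{3}$$

**A fixed sampling ratio.** Let $\eta=1$, let $p$ be rational, and put $\theta=(1-p)/(2-p)$. If $P>\theta R+1$, then $\mu_{\kappa_+}(p)<1$. Two passes then converge locally whenever the spectrum of $\mathcal K$ is close enough to $p$. If $P\le\theta R-2$, then $\mu_{\kappa_-}(p)>1$. By (3), two passes then fail on instances whose spectrum is arbitrarily close to $p$.

**Other step sizes.** The minimum of $\mu_\kappa(p)$ over $\eta$ is $\kappa(1-p)/(p+\kappa(1-p))$. Hence, for every $\eta\in(0,1/p)$,
$$\Lambda\ge-\frac{p(P+1)}{(1-p)(R-2)}.$$
For $P\ge2$, a smaller step restores local convergence by Theorem 2. But no fixed step in this range avoids a worst case of order $(1-p)R/(p(P+1))$ iterations per digit of accuracy.

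**Example 1.** The image completion experiment in [5] uses $R=30$, $P=10$, $p=1/5$ and two passes. Here $\mu_{\kappa_-}(p)>1.04$ at $\eta=1$, so these parameters fail almost surely on our instance. Taking $P=16$, or adding one pass, gives local convergence on every regular instance. The video experiment uses $R=15$ and $P=10$, which is on the safe side of the threshold. There is no conflict with the reconstructions reported in [5], which involve random masks, approximately low-rank data and smoothing.

## 6. Conclusion and future works

For exactly low-rank data and fresh Gaussian sketches, the unfiltered two-pass completion method needs oversampling of about half the rank in the worst case. That amount suffices locally on all regular instances. A third pass removes the requirement, which gives a concrete reason to allow odd pass counts.

The case $P=\lceil R/2\rceil$ remains open. Our hard instance is also very large and has a deterministic mask. We expect the same instability for independent random masks, but have not proved it.

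## 7. Appendix

**Proof of Proposition 1.** The output is a best rank-$R$ approximation of $C$ with column space (for even $v$) or row space (for odd $v$) inside the range of $Y$. Put $Y_1=Y(V_1^*G)^\dagger\Sigma_1^{2-v}$. Compare the output with $Y_1V_1^*$ for even $v$, and with $U_1Y_1^*$ for odd $v$. With $C_2=C-[C]_R$, this gives
$$\|C_2-\Delta\|^2\le\|C_2\|^2+\|\Sigma_2^{v-1}W\Sigma_1^{2-v}\|^2\le\|C_2\|^2+\tau^{2(v-2)}\|\Sigma_2W\|^2 .$$
The case $\tau=0$ is immediate. Otherwise, $[C]_R$ is also a best rank-$R$ approximation of $[C]_R+C_2/\tau$. Thus $\|C_2/\tau-\Delta\|\ge\|C_2/\tau\|$, that is, $2\operatorname{Re}\langle C_2,\Delta\rangle\le\tau\|\Delta\|^2$. The two inequalities give the claim. ∎

**Proof of Theorem 2.** Scale so that $\sigma=1$, and omit underlines. All constants here are independent of $I_1,I_2$ and $v$. Consider one step $X\mapsto C\mapsto X'$, with $t=\|X-M\|$ small.

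For a real rank-$R$ matrix with $\sigma_R\ge1$, [8, Proposition 1] states that
$$[M+E]_R=M+\mathcal P_{\mathcal T}E+O(\|E\|^2),$$
with an absolute constant. It extends to complex slices through their real representations. Put $e=\mathcal P_{\mathcal T}(X-M)$. Since $[X]_R=X$, the expansion gives $X-M=e+O(t^2)$. Applying it to $C$ gives
$$[C]_R-M=(I-\eta\mathcal K)e+O(t^2),\qquad C-[C]_R=-\eta(I-\mathcal P_{\mathcal T})\mathcal P_\Omega e+O(t^2).$$
Because $\|(I-\mathcal P_{\mathcal T})\mathcal P_\Omega e\|^2=\langle e,(\mathcal K-\mathcal K^2)e\rangle$, we obtain
$$\|[C]_R-M\|^2+\kappa\|C-[C]_R\|^2\le\gamma_0t^2+O(t^3).\tag{4}$$
We claim that there is $r_0>0$ such that, for $t\le r_0$,
$$\mathbb E\|X'-M\|^{1/2}\le\gamma^{1/4}t^{1/2}.\tag{5}$$

In each slice, $\tau$ and $\|\Sigma_2\|$ are $O(t)$. For $v\ge3$, Proposition 1 and (2) give $\mathbb E\|\Delta\|^{1/2}=O(t)$, so (5) follows from (4).

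For $v=2$, they give $\mathbb E\|\Delta\|^2\le(\kappa+O(t))\|C-[C]_R\|^2$. We also need to bound the bias. In a fixed slice, the output is $\Pi_{\mathcal U}C$, where $\mathcal U$ is its $R$-dimensional column space. Hence
$$\Delta V_1=-(I-\Pi_{\mathcal U})U_1\Sigma_1,\qquad \Delta(I-V_1V_1^*)=\Pi_{\mathcal U}C_2 .$$
The first identity gives $\|(I-\Pi_{\mathcal U})U_1\|=\|(I-U_1U_1^*)\Pi_{\mathcal U}\|=O(\|\Delta\|)$. Therefore both diagonal blocks, $U_1^*\Delta V_1$ and $(I-U_1U_1^*)\Delta(I-V_1V_1^*)$, are $O(\|\Delta\|^2)$.

Replacing $G$ by $(2V_1V_1^*-I)G$ preserves its law and preserves the event of a tie in the truncation. Outside that event, it reverses the signs of both off-diagonal blocks of $\Delta$. A tie forces $\|\Delta\|\ge\sigma_R(C)-\sigma_{R+1}(C)\ge1/2$, and then $\|\Delta\|\le2\|\Delta\|^2$. Thus $\|\mathbb E\Delta\|=O(\mathbb E\|\Delta\|^2)=O(t^2)$. Together with (4), this gives $\mathbb E\|X'-M\|^2\le\gamma_0t^2+O(t^3)$, and Jensen's inequality gives (5).

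By (5), the process $\gamma^{-n/4}\|X_n-M\|^{1/2}$, stopped on leaving the ball of radius $r_0$, is a nonnegative supermartingale. With probability at least $1-\delta$, it never exceeds $1/\delta$ times its initial value. For $r=\delta^2r_0$, this event excludes leaving the ball and gives the stated bound. ∎

Three more propositions are needed for Theorem 3. They concern real matrices, and we assume $R\ge3$. Define
$$\psi(a,b)=\mathbb E\log\big(a+(R-2)b/\chi^2_{P+1}\big).$$
On $[0,\infty)^2\setminus\{0\}$, this function is continuous, concave and increasing in each argument. It satisfies $\psi(ta,tb)=\log t+\psi(a,b)$.

**Proposition 5 (One two-pass step).** Fix a rank-$R$ matrix $M$ and a constant $K$. Let $\|C-M\|\le r$ with $r$ small, and let $X'=\mathcal L_2(C)$. Let $[V_1,V_2]$ be orthogonal, with $V_1$ spanning the leading $R$-dimensional right singular space of $C$. Put $T=CV_2$.

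There is a random orthogonal projector $\Pi$, of rank at most $P$ and with range inside that of $T$, for which the following holds. Condition on $\Pi$, and let $L$ be a matrix such that
$$\alpha=\|LCV_1\|,\qquad\beta=\|L(I-\Pi)T\|$$
satisfy $\alpha+\beta>0$ and $\|LC\|\le K(\alpha+\beta)$. Then there is a random variable $\xi$, with $\mathbb E\xi\ge-o(1)$ and $\mathbb E\xi^2=O(1)$, such that
$$\log\|LX'\|^2\ge\psi(\alpha^2,\beta^2)+\xi\qquad\text{whenever }\|X'-M\|\le r.$$
These estimates are as $r\to0$, uniformly in $C$, $\Pi$ and $L$.

*Proof.* Scale $L$ so that $\alpha+\beta=1$.

*Step 1: an exact representation.* Put $G_i=V_i^TG$ and $W=G_2G_1^\dagger$. Let the columns of $G_0$ be an orthonormal basis of $\ker G_1$, and let $\Pi$ project onto the range of $TG_2G_0$. Given $G_1$, the matrix $G_2G_0$ is standard Gaussian and independent of $W$. Hence $\Pi$ and $W$ are independent.

Set $D=(I-\Pi)T$, $Z=DW$ and $Y=CV_1+Z$. Note that $\|D\|\le\|T\|\le r$. Multiplying $CG$ by the invertible matrix $[G_1^\dagger,G_0]$ shows that $\Pi_{CG}=\Pi_Y+\Pi$. Let $J$ project onto the retained right singular space of $B=YY^\dagger C+\Pi C$. Then $X'=BJ$, and
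$$X'V_1=CV_1\Theta+Z\Theta+\Pi TV_2^TJV_1,\qquad\Theta=Y^\dagger CJV_1 .$$
The three terms have orthogonal ranges. If $\|X'-M\|\le r$, it follows that $\|CV_1(\Theta-I)\|^2+\|Z\Theta\|^2\le4r^2$. So, for a constant $K_1$, the matrix $W$ lies in
$$\mathcal E=\{W:\|DW\|\le K_1r\}.$$

For $\|Z\|\le K_1r$ we have $B=M+O(r)$, so $J$ and $\Theta$ are smooth functions of $Z$ with uniformly bounded derivatives. At $Z=0$, they equal $V_1V_1^T$ and $I$. Also $\|L\Pi T\|\le\|LT\|+\beta\le K+1$. On $\mathcal E$ we therefore have
$$LX'V_1\Theta^{-1}=H(W)+\phi(W),\qquad H(W)=LCV_1+LDW,$$
where $\phi=L\Pi TV_2^TJV_1\Theta^{-1}$ satisfies
$$\phi(0)=0,\qquad\|\phi(W)-\phi(W')\|\le K_2\|D(W-W')\|.\tag{6}$$
In particular, on $\mathcal E$ we have $\|\phi\|=O(r)$ and $\|LX'\|\ge(1-O(r))\|H+\phi\|$.

*Step 2: small-ball estimates.* We show that, for $t\le1/8$,
$$\mathbb P(W\in\mathcal E,\ \|H+\phi\|\le t)=O(t),\qquad\mathbb P(\|H\|\le t)=O(t).\tag{7}$$
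We prove the first estimate. The second follows by the same argument with $\phi$ and $\mathcal E$ omitted. Call $W$ admissible if it belongs to the first event. By independence, we may use the unconditional law of $W$.

Suppose that $\beta\ge1/2$. Some column $i$ of $LD$ has norm at least $1/(2\sqrt{I_2})$. Fix $G_1$ and all entries of $W$ except $W_{i1}$. By (6) and $\|D\|\le r$, the admissible values of $W_{i1}$ form a set of diameter $O(t)$. Given $G_1$, the rows of $W$ are independent Gaussians with inverse covariance $G_1G_1^T$. So the conditional density of $W_{i1}$ is at most $\|G_1\|$, which is integrable.

Suppose instead that $\alpha\ge1/2$. Write $W=\rho W_0$, where $\rho=\|G_2\|$ is independent of $W_0$, and fix $W_0$. For small $r$, an admissible $\rho$ satisfies $\rho\|LDW_0\|\ge1/4$ and $\rho\|DW_0\|\le K_1r$. Hence $K_2\|DW_0\|\le\frac12\|LDW_0\|$. Two admissible values $\rho<\rho'$ then satisfy
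$$2t\ge\tfrac12(\rho'-\rho)\|LDW_0\|\ge\frac{\rho'-\rho}{8\rho}.$$
So $\log\rho$ is confined to an interval of length $16t$. Its density is bounded, which proves (7).

By (7), (2) and $\|H\|\le1+\|W\|$, the variable $\log\|H\|$ has a bounded second moment. On $\mathcal E$,
$$\big|\log\|H+\phi\|-\log\|H\|\big|\le O(r^{1/4})\min(\|H\|,\|H+\phi\|)^{-1/4}.$$
By (7), the second moment of this difference on $\mathcal E$ is $O(r^{1/2})$. For a large enough constant $K_3$, we can therefore take
$$\xi=\log\|H\|^2-\psi(\alpha^2,\beta^2)-2\big|\log\|H+\phi\|-\log\|H\|\big|\mathbf 1_{\mathcal E}-K_3r.$$
It remains to show that $\mathbb E\log\|H\|^2\ge\psi(\alpha^2,\beta^2)$.

*Step 3: the logarithmic moment.* Write $H=A+FW$. The symmetric matrix $\beta^2AA^T-\alpha^2FF^T$ has trace zero, so it is orthogonally similar to a matrix with zero diagonal. After this rotation of the rows,
$$\|A_i\|^2=w_i\alpha^2,\qquad\|F_i\|^2=w_i\beta^2,\qquad\textstyle\sum_iw_i=1 .$$
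Concavity of the logarithm reduces the claim to a single row, whose law is that of $a+\beta z/\chi_{P+1}$ with $\|a\|=\alpha$.

Put $m(s)=\mathbb E\log\|a+\sqrt s\,z\|^2$. For $R\ge3$, the Laplacian of $\log\|x\|^2$ is the locally integrable function $2(R-2)\|x\|^{-2}$. The heat equation and Jensen's inequality give
$$m'(s)=(R-2)\,\mathbb E\|a+\sqrt s\,z\|^{-2}\ge(R-2)e^{-m(s)}.$$
Thus $e^{m(s)}\ge\alpha^2+(R-2)s$. (Related logarithmic moments appear in [14].) Set $s=\beta^2/\chi^2_{P+1}$, take logarithms and average. ∎

We now turn to the instance of Definition 4. Write $S\circ M=S_0\otimes I_R$. The matrix $S_0$ has zero row and column sums, and $\|S_0\|\le1$. Rows from different groups are orthogonal, because the coordinates $y_g$ vary independently and $h$ has mean zero. Within a group,
$$(S_0S_0^T)_{x,x'}=\frac1{n_1dq}\sum_{j,u}h(x_j+u)h(x_j'+u).$$
The characters of $\mathbb Z_q^d$ diagonalize this matrix. Apart from zeros, the singular values of $S_0$ are therefore
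$$\frac{|\sin\pi kp|}{q\sin(\pi k/q)\sqrt{Nd}},\qquad k=1,\dots,q-1,\tag{8}$$
each repeated $Nd$ times. In particular, $\|S_0\|_2\le(Nd)^{-1/2}$. By the choice of $q$, the values at $k=1$ and $k=1+q/3$ are nonzero and distinct.

Put $t_n=(1-c)(1-\eta p)^n$. If $X_n=(1-t_n)M$, then
$$C_n=(1-t_{n+1})M+\eta t_n\,S_0\otimes I_R.\tag{9}$$
The two terms have orthogonal row spaces and orthogonal column spaces.

For a matrix $X$, let $X_g$ be its block of rows in group $g$, viewed as a function of $x$. Let $X_g^\circ$ be this block with its mean over $x$ subtracted. Let $Q$ be the orthogonal projector, acting on the left, whose kernel consists of the additive functions $\sum_jf_j(x_j)$. Define $L_gX=QX_g$. Then $L_gM=0$ and $L_g(S\circ M)=0$.

**Proposition 6 (Properties of the mask).** Let $A$ be a $q^dR\times R$ matrix with mean zero over $x$, and put $F_g(A)=Q(S_g\circ(AV^T))$.

(i) The rows of $F_g(A)$ lie in a subspace $\mathcal H_g$ that does not depend on $A$. These subspaces are orthogonal to each other and to the range of $V$.

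(ii) $\|F_g(A)\|^2\ge p(1-p)(1-2/d)\|A\|^2$.

(iii) If $A\ne0$ and $QA=0$, then $\operatorname{rank}F_g(A)>P$.

*Proof.* Fix $a,b\in[R]$, and put $f(x)=A_{(x,a),b}$ and $h_{j,u}(x)=h(x_j+u)$. On the rows with index $a$, column $(y,b)$ of $F_g(A)$ is $n_2^{-1/2}Q(h_{y_g}f)$.

Take $\mathcal H_g$ to be the vectors that depend only on $(y_g,b)$ and have mean zero over $y_g$. Since $\sum_uh_{j,u}=0$, this proves (i).

For (ii), use the Efron–Stein decomposition [15], $f=\sum_{I\ne\emptyset}f_I$. Here $f_I$ collects the Fourier terms whose frequency has support $I\subseteq[d]$, and $Q$ deletes the terms with $|I|\le1$. The part of $h_{j,u}f$ deleted by $Q$ comes only from
$$f^{(j)}=\sum_{I\ni j,\ |I|\le2}f_I.$$
So $\|Q(h_{j,u}f)\|^2\ge\|h_{j,u}f\|^2-\|h_{j,u}f^{(j)}\|^2$. The average of $h_{j,u}(x)^2$ over $u$ is $p(1-p)$ for every $x$, and $\sum_j\|f^{(j)}\|^2\le2\|f\|^2$. Averaging over $(j,u)$ and summing over $a,b$ gives (ii).

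For (iii), choose $a,b$ and $j_0$ with $f_{\{j_0\}}\ne0$. Consider the functions $Q(h_{j,0}f)$ for $j\ne j_0$. The $j$-th one has a nonzero component with support $\{j,j_0\}$, and none of the others does. So the rank is at least $d-1>P$. ∎

The next proposition prevents the iterates from falling into an exceptional set, even while they are far from $M$.

**Proposition 7 (Nondegeneracy).** Run the two-pass matrix iteration on this instance from $cM$. Almost surely, $(X_n)_g^\circ\ne0$ for all $n\ge1$ and all $g$.

*Proof.* Call $C$ *generic* if every $C_g^\circ$ is nonzero and $[CG,\ CC^TCG]$ has rank $2\ell$ for some $G$, hence for almost every $G$. The matrices (9) are generic. Indeed, by (8) they have two distinct nonzero singular values of multiplicity at least $\ell$. Each column of $G$ can be taken as the sum of one right singular vector for each value, using $2\ell$ orthonormal vectors in all.

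Consider the auxiliary chain
$$\widetilde X_0=cM,\qquad\widetilde X_{n+1}=\Pi_{\widetilde C_n\Gamma_n}\widetilde C_n,$$
where $\widetilde C_n$ is formed as in (1) and the $\Gamma_n$ are independent Gaussian matrices with $R$ columns. Its iterates are rational functions of the $\Gamma_j$. They are well defined when all $\Gamma_j=V$, and there $\widetilde C_n$ is the matrix (9). A nonzero rational function is almost surely nonzero, so $\widetilde C_n$ is almost surely generic.

Now fix a generic $C$, of rank $k$. The output is $\mathcal L_2(C)=\Pi_{\mathcal U}C$, where $\mathcal U$ is its column space. We claim that $\mathcal U$ has an absolutely continuous law on the Grassmannian of $R$-planes in the range of $C$.

The space $\mathcal S=\operatorname{range}(CG)$ has a density on the Grassmannian of $\ell$-planes. The subspace $\mathcal U$ is invariant under the compression of $CC^T$ to $\mathcal S$. Hence
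$$\mathcal S=\mathcal U\oplus\mathcal S',\qquad\mathcal S'\perp\mathcal U+CC^T\mathcal U.$$
By genericity, $\mathcal U+CC^T\mathcal U$ almost surely has dimension $2R$. All such pairs $(\mathcal U,\mathcal S')$ form a smooth bundle over an open set of $R$-planes, of total dimension
$$R(k-R)+P(k-2R-P)=\ell(k-\ell).$$
A null set of $R$-planes has a null preimage in this bundle. The smooth map $(\mathcal U,\mathcal S')\mapsto\mathcal U\oplus\mathcal S'$, between manifolds of equal dimension, sends that preimage to a null set. This proves the claim.

The law of $\operatorname{range}(C\Gamma_n)$ has an everywhere positive density. By induction, the law of $X_n$ is therefore absolutely continuous with respect to that of $\widetilde X_n$, and $C_n$ is almost surely generic. Finally, since $(C_n)_g^\circ\ne0$, the vectors whose block $g$ is constant in $x$ form a proper subspace of the range of $C_n$. By the claim, the column space of $X_{n+1}$ is almost surely not contained in it. ∎

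**Proof of Theorem 3.**

*Part (a).* The operator $\mathcal K$ acts separately on each frontal slice and each index pair $(a,b)$. There a tangent vector has the form $n_2^{-1/2}w\mathbf 1^T+n_1^{-1/2}\mathbf 1w'^T$ with $w'\perp\mathbf 1$. Its squared norm is $\|w\|^2+\|w'\|^2$. Since $S_0$ has zero row and column sums, the quadratic form of $\mathcal K-pI$ equals $2w^TS_0w'$. Hence $\|\mathcal K-pI\|_2\le(Nd)^{-1/2}$.

*Part (b).* The mask is constant along tubes, so the first Fourier slice follows the matrix iteration with a real Gaussian sketch. It suffices to treat this slice. Put $\Lambda_0=2\log(1-\eta p)$, and fix $d,N$ large enough that
$$(2/d+P/N)(\Lambda-\Lambda_0)\le\varepsilon/2.\tag{10}$$
Constants may now depend on the instance, and $o(1)$ refers to $r\to0$.

Consider a step $X\mapsto C\mapsto X'$ with $\|X-M\|\le r$ and all $X_g^\circ\ne0$. Put $A_g=X_g^\circ V$ and $F_g=F_g(A_g)$. The rows of $X_g^\circ$ and $L_gX$ lie in the row space of $X$, which is within $O(r)$ of the range of $V$. So $A_g\ne0$, and
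$$X_g^\circ=A_gV^T+O(r\|A_g\|),\qquad\|L_gX\|\le(1+O(r))\|QA_g\|.$$
Multiplying $S_g$ entrywise by a block that is constant in $x$ gives additive columns, which $Q$ removes. Therefore
$$
\begin{aligned}L_gC&=(1-\eta p)L_gX-\eta\,Q(S_g\circ X_g^\circ)\\&=(1-\eta p)QA_gV^T-\eta F_g+O(r\|A_g\|).\end{aligned}\tag{11}
$$

We apply Proposition 5 with radius $(1+\eta)r$ and $L=L_g$, choosing the basis $V_1=V+O(r)$. Let $E$ project onto the row space of $\Pi C$, which has dimension at most $P$. From (11) and Proposition 6(i),
$$\alpha_g\ge(1-\eta p)\|QA_g\|-O(r\|A_g\|),$$
$$\beta_g\ge\|L_gC(I-V_1V_1^T)(I-E)\|\ge\eta\|F_g(I-E)\|-O(r\|A_g\|).$$

By Proposition 6(iii) and compactness, $\|QA\|+\|F_g(A)(I-E)\|$ is bounded below by a positive constant. This bound is uniform over mean-zero $A$ of unit norm and projectors $E$ of rank at most $P$. So the hypothesis of Proposition 5 holds with a fixed $K$, for every value of $\Pi$. Monotonicity, scaling and uniform continuity of $\psi$ then give
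$$\psi(\alpha_g^2,\beta_g^2)\ge\psi\big((1-\eta p)^2\|QA_g\|^2,\ \eta^2\|F_g(I-E)\|^2\big)-o(1),$$
and the right side is finite.

Put $\nu_g=\|\Pi_{\mathcal H_g}E\|_2^2\in[0,1]$. Since the $\mathcal H_g$ are orthogonal, $\sum_g\nu_g\le P$. With $\theta_g=(1-\nu_g)(1-2/d)$, Proposition 6 gives
$$\|F_g(I-E)\|^2\ge(1-\nu_g)\|F_g\|^2\ge\theta_g\,p(1-p)\|QA_g\|^2 .$$
Concavity of $\psi$ now yields
$$\psi(\alpha_g^2,\beta_g^2)\ge\log\|L_gX\|^2+\theta_g\Lambda+(1-\theta_g)\Lambda_0-o(1).\tag{12}$$
The average of $1-\theta_g$ is at most $2/d+P/N$.

Define the potential
$$\Phi_n=\frac1N\sum_g\log\|L_gX_n\|^2\le\log\|X_n-M\|^2 .$$
Fix $r$ small enough, and let $n\ge1$. Combine (10), (12) and Propositions 5 and 7. Almost surely, whenever $X_n$ and $X_{n+1}$ are both within $r$ of $M$, we have $\Phi_{n+1}>-\infty$ and
$$\Phi_{n+1}\ge\Phi_n+\Lambda-\tfrac34\varepsilon+\xi_n .$$
Here $\xi_n$ is the average over $g$ of the variables from Proposition 5, and we set $\xi_n=0$ when $\|X_n-M\|>r$.

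Given the past, $\xi_n$ has mean at least $-\varepsilon/4$ and a bounded second moment. The strong law for martingale differences gives $\liminf n^{-1}\sum_{j\le n}\xi_j\ge-\varepsilon/4$ almost surely. On the event $X_n\to M$, the recursion holds for all large $n$ and starts from a finite value. On that event, therefore, $\liminf\Phi_n/n\ge\Lambda-\varepsilon$ almost surely. This proves (b).

*Part (c).* Fix $\gamma_0,\gamma$ with
$$(1-\eta p)^2<\gamma_0<\gamma<\min\{1,\ e^\varepsilon(1-\eta p)^2\}.$$
By the proof of (a), Theorem 2 applies for large $Nd$. With $\delta=\varepsilon/2$, it gives a radius $r$ independent of $N$ and $d$.

For each fixed $n$, we claim that $\|\underline X_n-(1-t_n)\underline M\|\to0$ in probability as $Nd\to\infty$, uniformly in $c$ and $v\ge3$. This is trivial for $n=0$. Suppose it holds for $n$. By (8) and (9), each Fourier slice $C$ of $\underline C_n$ differs from $(1-t_{n+1})M$ by a matrix whose spectral norm tends to zero and whose Frobenius norm stays bounded, both in probability. Since $1-t_{n+1}\ge\eta p$, we get $\tau\to0$. Proposition 1 and (2) then give $\|\Delta\|\to0$ in probability. Also,
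$$\|[C]_R-(1-t_{n+1})M\|\le2\sqrt{2R}\,\|C-(1-t_{n+1})M\|_2 .$$
This proves the claim for $n+1$.

Choose $n$ with $\sqrt R\,(1-\eta p)^n\le r/2$. For large $Nd$, we have $\|\underline X_n-\underline M\|\le r$ with probability at least $1-\varepsilon/2$. Theorem 2, applied from this iterate, proves (c). ∎
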